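# How Sparse Can Decentralized Communication Be? A Tight Trade-off between Rounds and Traffic for DSBA

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized method DSBA of Shen et al. (2018) can be run by exchanging only its sparse updates. On $N$ nodes, in dimension $d$ and with data sparsity $\rho$, this costs $O(N\rho d)$ numbers per node and iteration. We determine how far the factor $N$ can be reduced without changing the updates. On networks of bounded degree and polylogarithmic diameter, and up to logarithmic factors, it can be replaced (i) by $\sqrt N$ with one communication round per iteration, and (ii) by $N^{1/(k+1)}$ with $2k-1$ rounds. We prove matching lower bounds for every profile of feature frequencies, even when $2k$ rounds are allowed. They hold for arbitrary black-box implementations when $k\in\{1,2,3,5\}$, and for all $k$ under Erdős's girth conjecture. For cancellation-free implementations they hold for all $k$ unconditionally.

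## 1. Introduction

In decentralized learning, $N$ nodes hold $q$ samples each and talk only to their neighbors. Shen et al. (2018) cast the task as finding $\mathbf z\in\mathbb R^d$ with

$$\sum_{n=1}^N\frac1q\sum_{i=1}^q\mathcal B_{n,i}(\mathbf z)=\mathbf 0$$

for monotone operators $\mathcal B_{n,i}$, and solve it with Decentralized Stochastic Backward Aggregation (DSBA). The iterates of DSBA are dense, but they are linear in a sequence of updates that are as sparse as the data. The implementation DSBA-s therefore relays every update to every node. Its average traffic is $O(N\rho d)$, which on a network of bounded degree beats dense gossip only if $\rho\ll1/N$.

Much of this traffic is avoidable, since a node only reads the coordinates that its current sample touches. The difficulty is timing. An update influences a node at distance $\tau$ after $\tau$ iterations, which leaves little time for a detour through a server. We show that the cost of meeting these deadlines is governed by

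$$\Phi_k\triangleq\sum_{j=1}^d\min\Big\{1,\;f_j(1+Nf_j)^{1/k}\Big\},\qquad k=\lceil\sigma/2\rceil,$$

where $f_j$ is the fraction of samples that contain feature $j$ and $\sigma$ is the number of rounds per iteration. Our contributions are the following.

1. We give an exact implementation, DSBA-h, with traffic $\tilde O(\Phi_k)\le\tilde O(N^{1/(k+1)}\rho d)$ on every network of bounded degree and polylogarithmic diameter. With one round and equally frequent features, the traffic is $\tilde O(\rho d+N\rho^2d)$. Sparsity thus pays off as soon as $\rho\ll1/\sqrt N$.
2. We prove that $\tilde\Omega(\Phi_k)$ is necessary on this class of networks, in the cases listed in Table 1. For one round, the setting of DSBA-s, the bound is unconditional, allows coding across coordinates, and is also tight in the degree.
3. We show unconditionally that $\Theta(\log N/\log\log N)$ rounds per iteration are necessary and sufficient for traffic $\tilde O(\rho d)$ on this class.

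### Notations

The network is connected, with $N\ge2$ nodes, maximum degree $\Delta$, diameter $E$ and hop distance $\operatorname{dist}$. We write $\mathbf x[j]$ for a coordinate, $[\mathbf H]_{v,u}$ for a matrix entry, and $L=\lceil\log_2N\rceil$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$.

## 2. Related Work

**Table 1.** Worst-case traffic per node and iteration, as a multiple of $\rho d$, for bounded degree and polylogarithmic diameter.

| Method | Rounds | Traffic$/(\rho d)$ | Optimal among |
|---|---|---|---|
| DSBA-s (Shen et al., 2018) | 1 | $O(N)$ | |
| DSBA-h (this paper) | 1 or 2 | $\tilde O(N^{1/2})$ | all implementations |
| DSBA-h, $k=2,3,5$ | $2k-1$ or $2k$ | $\tilde O(N^{1/(k+1)})$ | all implementations |
| DSBA-h, other $k$ | $2k-1$ or $2k$ | $\tilde O(N^{1/(k+1)})$ | cancellation-free ones; all, under the girth conjecture |

**Communication-Efficient Methods:** Later work saves communication by changing the algorithm, for example through compression (Koloskova et al., 2019) or less frequent gossip (Hendrikx et al., 2020). Ghadiri et al. (2024) and Tyurin (2026) study the cost of solving optimization problems with limited bits or bandwidth. We study the cost of executing the DSBA recursion itself, for which DSBA-s is the best sparse scheme we know of. Our lower bounds do not constrain other algorithms.

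**Routing Methods:** Assigning coordinates to servers, and treating frequent coordinates separately, are standard in parameter servers (Li et al., 2014; Renz-Wieland et al., 2022). Letting writers and readers meet at intermediate nodes goes back to Mullender and Vitányi (1988). We choose these nodes by the construction of Thorup and Zwick (2005).

**Lower Bounds:** Graphs of high girth are the classical obstruction for synchronizers (Awerbuch, 1985) and distance oracles (Thorup and Zwick, 2005), and we borrow this idea. Counting real messages by a dimension argument follows Abelson (1980).

## 3. Preliminary

### 3.1 The DSBA Recursion

A continuous strongly monotone operator is onto, so its values cannot all be sparse. We therefore write $\mathcal B_{n,i}=\lambda\mathcal I+\mathcal A_{n,i}$ with $\lambda\ge0$, where $\mathcal A_{n,i}$ is cocoercive and reads and writes only a nonempty set $S_{n,i}$ of coordinates. Let $f_j$ be the fraction of the $Nq$ supports that contain $j$, and let $\rho d=\sum_jf_j$.

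The mixing matrix $\mathbf W$ is symmetric, satisfies $0\preceq\mathbf W\preceq\mathbf I$ and $\mathbf W\mathbf 1=\mathbf 1$, and has off-diagonal entries that are positive on links and zero elsewhere. Put $\tilde{\mathbf W}=(\mathbf I+\mathbf W)/2$. The step size is $\alpha>0$, and we assume $\nu\triangleq\alpha\lambda<1$.

All nodes start at $\mathbf z^0$, with tables $\phi_{n,i}=\mathcal A_{n,i}(\mathbf z^0)$ and $\mathbf x_n^0=\mathbf z^0-\frac\alpha q\sum_i\phi_{n,i}$. In iteration $t$, node $n$ draws $i=i_n^t$ uniformly and independently, and computes

$$\mathbf z_n^{t+1}=(\mathcal I+\alpha\mathcal B_{n,i})^{-1}(\mathbf x_n^t+\alpha\phi_{n,i}),\qquad \delta_n^t=\mathcal A_{n,i}(\mathbf z_n^{t+1})-\phi_{n,i}.\tag{1}$$

It then adds the *update* $\delta_n^t$ to $\phi_{n,i}$. The remaining variables obey

$$\begin{aligned}(1+\nu)\mathbf z_n^{t+1}&=\mathbf x_n^t-\alpha\delta_n^t,\\ \mathbf x_n^{t+1}&=\sum_u[\tilde{\mathbf W}]_{n,u}(2\mathbf z_u^{t+1}-\mathbf z_u^{t})+\nu\mathbf z_n^{t+1}+\alpha\tfrac{q-1}{q}\delta_n^{t}.\end{aligned}\tag{2}$$

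For $\lambda=0$ this is the recursion that DSBA-s implements. For $\lambda>0$ the ridge term is kept outside the table, so that the updates stay sparse.

**Lemma 1.** *There are symmetric matrices $\mathbf H_\tau$, and vectors $\xi_v^t$ determined coordinatewise by the initial values, such that*

$$\mathbf x_v^t=\xi_v^t+\sum_{\tau=1}^t\sum_u[\mathbf H_\tau]_{v,u}\,\delta_u^{t-\tau}.\tag{3}$$

*(a) The entry $[\mathbf H_\tau]_{v,u}$ is zero if $\operatorname{dist}(u,v)>\tau$ and nonzero if $\operatorname{dist}(u,v)=\tau$.*

*(b) For every $v$, any three consecutive lags contain a $\tau$ with $[\mathbf H_\tau]_{v,u}\ne0$ for some $u\ne v$.*

*Proof.* See Section 8.1. ∎

### 3.2 Graphs with Few Short Paths

Call a bipartite graph *$(k,K)$-thin* if, for each $i\le k$, any two vertices are joined by at most $K$ paths of length $i$. For $K=1$ this means girth at least $2k+2$.

Erdős's girth conjecture asserts that there are $(k,1)$-thin graphs with $m$ vertices and $\Omega_k(m^{1+1/k})$ edges for all $m\ge2$. It is known for $k=1,2,3,5$, by complete bipartite graphs, projective planes and the graphs of Benson (1966).

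Conlon (2019) proved that for every $k\ge2$ there is a $K$ such that, for all $m\ge 2$, some graph with $m$ vertices and $\Omega_k(m^{1+1/k})$ edges has at most $K$ paths of length $k$ between any two vertices.

**Lemma 2.** *For every $m\ge2$ there are graphs on $m$ vertices that are*

*(a) $(k,K)$-thin with $\Omega_k(m^{1+1/k})$ edges, where $K$ depends only on $k$;*

*(b) $(k,1)$-thin with $\Omega(m^{1+1/(2k)})$ edges, where the constant is absolute.*

*Proof.* See Section 8.2. ∎

## 4. Problem Formulation

The pair $(n,t)$ is an *access* to coordinate $j$ if $j\in S_{n,i_n^t}$. By (1), the update $\delta_n^t$ depends only on the accessed coordinates of $\mathbf x_n^t$. Accordingly, an *implementation with $\sigma$ rounds* does the following in iteration $t$.

**(i) (Output)** Each node $n$ produces $\mathbf x_n^t[j]$ exactly, for every $j$ that it accesses.

**(ii) (Oracle)** The node evaluates (1) on these coordinates and learns $\delta_n^t$.

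**(iii) (Communication)** There follow $\sigma$ synchronous rounds, in which nodes send lists of numbers to their neighbors.

A number is a real or an index. Nodes know $\mathbf W$, may draw their sample indices ahead of time, and may communicate in a finite set-up phase. The *load* is

$$\limsup_{T\to\infty}\frac1{NT}\,\mathbb E[\text{numbers sent over all links in the first }T\text{ iterations}].$$

This is the average cost that Shen et al. bound by $O(N\rho d)$.

The components are black boxes, seen only through their supports, the initial tables and step (ii). Some such rule is needed, since otherwise one could ship the whole dataset once and never communicate again.

For the lower bounds, every node gets free *side information*: all supports, initial tables, sample indices and random coins. Message lengths may depend arbitrarily on the side information, but on nothing else. Given the side information, message contents are continuous functions of the sender's updates and received numbers.

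An implementation is *cancellation-free* if, for fixed side information, it has the following form. Every transmitted number and every output is computed from a specified list of the node's update entries and received numbers. A chain of such dependencies leads from $\delta_u^{t}[j]$ to $\mathbf x_v^{t'}[j']$ only if $j=j'$ and $\operatorname{dist}(u,v)\le t'-t$. Dense gossip, DSBA-s and DSBA-h are all of this kind.

## 5. Sparse Communication through Hubs

We first recall the construction of Thorup and Zwick. Let $U_0$ be a nonempty set of at most $m$ nodes. For $0<i<k$, form $U_i$ by keeping each element of $U_{i-1}$ independently with probability $m^{-1/k}$, and put $U_k=\emptyset$.

For $u\in U_0$, let $r_i(u)=\operatorname{dist}(u,U_i)$, which is infinite if $U_i$ is empty. If it is finite, let the *pivot* $p_i(u)$ be a nearest element of $U_i$. The set $Y(u)$ of *hubs* of $u$ consists of its pivots and, for each $i<k$, all $y\in U_i$ with $\operatorname{dist}(u,y)<r_{i+1}(u)$.

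**Lemma 3** (Thorup and Zwick, 2005). *We have $\mathbb E|Y(u)|\le2km^{1/k}$. For $u,v\in U_0$ there is a hub $y(u,v)\in Y(u)\cap Y(v)$, computable from $u$, $v$ and their pivots, with*

$$\operatorname{dist}(u,y(u,v))+\operatorname{dist}(y(u,v),v)\le(2k-1)\operatorname{dist}(u,v).$$

*Proof.* See Section 8.3. ∎

DSBA-h treats each coordinate either by dense gossip or by Algorithm 1, whichever has the smaller bound in (4) below. In the second case the coordinate is assigned a *home* node. Time is cut into blocks of $2E$ iterations, and *window* $b$ consists of blocks $b-1$ and $b$. All messages follow shortest paths.

> **Algorithm 1: DSBA-h for coordinate $j$**
>
> 1. Every access is announced to the home $6E$ iterations ahead.
> 2. For each window, the home applies Lemma 3 to the nodes that access $j$ in it, with $m$ the number of accesses. For each access and each of its hubs, it sends the hub's name to the accessing node, and sends the access and its pivots to the hub.
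> 3. Right after an access $(u,t)$, node $u$ sends $\delta_u^t[j]$ to the home and to its hubs in both windows containing $t$.
> 4. For each access $(v,t')$, the home sends $v$ the sum of $\xi_v^{t'}[j]$ and the terms of (3) with lag at least $2E$.
> 5. For each access $(v,t')$ in block $b$, every hub $y\in Y(v)$ of window $b$ sends $v$ the sum of $[\mathbf H_{t'-t}]_{v,u}\delta_u^t[j]$ over the accesses $(u,t)$ with $0<t'-t<2E$, $\operatorname{dist}(u,v)\le t'-t$ and $y(u,v)=y$. It sends this sum as late as the deadline allows.
> 6. Node $v$ adds the numbers from steps 4 and 5 to obtain $\mathbf x_v^{t'}[j]$.

**Theorem 1.** *Let $\sigma\ge2k-1$. On every network and dataset, DSBA-h is an implementation with load*

$$O\Big(\sum_{j=1}^d\min\big\{\Delta,\;k^2Ef_j(1+ENf_j)^{1/k}\big\}\Big)\le O\big(k^2E\,(\Delta N)^{1/(k+1)}\rho d\big).\tag{4}$$

*The set-up and the read-out of the complete final iterates take $O(E)$ rounds and, on average, $O(E\Delta d)$ numbers per node.*

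*Proof.* See Section 8.4. ∎

**Remark 1.** DSBA-h uses no free side information, and (4) includes all announcements and headers. A home needs a state of $O(N)$ numbers per coordinate. Apart from the data, the network description and recent messages, this is $O(d)$ per node on average, whereas DSBA-s keeps $O(Nd)$ numbers at every node.

## 6. Lower Bound Analysis

Throughout this section, $\mathbf z^0=\mathbf 0$ and all nodes have the same arbitrary list of supports $S_1,\dots,S_q$. For each $j$, the pairs $(n,t)$ are then accesses independently with probability $f_j$. The bounds hold for every admissible $\mathbf W$, $\alpha$ and $\lambda$.

We first show that the updates can be varied freely, even for smooth convex minimization.

**Lemma 4.** *Fix $T$ and the sample indices. There is a nonempty open set $\Omega$ of arrays $(\delta_n^t[j])$, indexed by the accesses with $t\le T$, such that DSBA produces every array in $\Omega$ on some instance. In these instances $\mathcal A_{n,i}$ is the gradient of a convex $1$-smooth function of the coordinates $S_i$, and the initial tables are the same.*

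*Proof.* See Section 8.5. ∎

A *slot* is a link in a given round. A *route* from an update entry to an output is a walk between their nodes that uses increasing rounds, starts after the entry is produced, and ends before the output is due.

**Lemma 5.** *Fix the side information, and choose $p$ update entries and $p$ outputs whose coefficient matrix in (3) is nonsingular. If every route from a chosen entry to a chosen output uses a slot in a set $F$, then the slots in $F$ carry at least $p$ numbers.*

*Proof.* See Section 8.6. ∎

**Lemma 6.** *For any number of rounds, the following hold.*

*(a) On every network, the load is at least $\rho d/21$.*

*(b) If all $d$ coordinates must be output in every iteration, the load is $\Omega(\sum_j\min\{1,Nf_j\})$ on every network.*

*(c) On a path, the load is $\Omega(\sum_j\min\{1,Nf_j\}^2)$.*

*Proof.* See Section 8.7. ∎

For $f_j=1/N$, the bounds in (b) and (c) equal $\Omega(N\rho d)$. Hence DSBA-s is optimal in the worst case if whole iterates are required or the diameter is unrestricted. The next lemma turns a thin graph into a hard network of small diameter.

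**Lemma 7.** *Let $\sigma\le2k$, $f\in(0,1]$ and $d_f=|\{j:f_j\ge f\}|$. Let $\Gamma$ be a $(k,K)$-thin graph with $m\le Nf/(70k^2L)$ vertices and $M$ edges, where $1\le M\le N/(70kL)$. There is a network on $N$ nodes with $\Delta\le3$ and $E=O(k^2L)$ on which:*

*(a) if $K=1$, every implementation has load at least $Md_f/(4N)$;*

*(b) if $k\ge2$, every cancellation-free implementation has load at least $Md_f/(200K^2kLN)$.*

*Proof.* See Section 8.8. ∎

These lemmas yield the main theorem.

**Theorem 2.** *Fix $\sigma$ and let $k=\lceil\sigma/2\rceil$. For every $N$ and every list of supports, there is a network on $N$ nodes with $\Delta\le3$ and $E=O_k(\log N)$ on which every cancellation-free implementation has load*

$$\Omega_k(\Phi_k/\log^4N).$$

*If the girth conjecture holds for $k$, the same is true of every implementation. In particular, it is true of every implementation for $\sigma\in\{1,\dots,6,9,10\}$.*

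*Proof.* See Section 8.9. ∎

On this network DSBA-h has load $O_k(\Phi_k\log^2N)$, so the two bounds agree up to logarithmic factors for every frequency profile. Taking $f_j=\rho=1/\lceil N^{1/(k+1)}\rceil$ gives $\Phi_k=\Theta(d)=\Theta(N^{1/(k+1)}\rho d)$, which proves the optimality claims of Table 1.

For a single round, a standard topology is hard for all profiles at once and for large degrees too. The $b$-ary *butterfly* with $2r+1$ stages has nodes $(i,w)$, where $0\le i\le2r+1$ and $w\in\{1,\dots,b\}^{2r+1}$. It links $(i-1,w)$ to $(i,w')$ if $w$ and $w'$ agree outside position $i$. For $b\ge2$ and $r\ge0$, it has $\Delta=\Theta(b)$ and $E=O(\log N)$.

**Theorem 3.**

*(a) On every such butterfly, the optimal load with one round is $\sum_j\min\{\Delta,f_j+Nf_j^2\}$, up to a factor $O(\log^2N)$ in either direction.*

*(b) On networks of bounded degree and polylogarithmic diameter, $\lceil\log N/\log\log N\rceil$ rounds suffice for load $\tilde O(\rho d)$. With $o(\log N/\log\log N)$ rounds, there are such networks and supports for which no implementation has load $\tilde O(\rho d)$.*

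*Proof.* See Section 8.10. ∎

## 7. Conclusion

On networks of bounded degree and small diameter, the factor $N$ in the communication cost of DSBA-s can be lowered to $\sqrt N$ and, up to logarithms, no further. Additional rounds lower it to $N^{1/(\lceil\sigma/2\rceil+1)}$. We have not determined the best dependence on a polynomially large diameter, and our upper bound controls the average node rather than the busiest one. For $\sigma=7,8$ and $\sigma\ge11$, optimality against implementations that use cancellation remains conditional on the girth conjecture.

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
- C. T. Benson. Minimal regular graphs of girths eight and twelve. *Canad. J. Math.*, 1966.
- D. Conlon. Graphs with few paths of prescribed length between any two vertices. *Bull. London Math. Soc.*, 2019.
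- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- H. Hendrikx, F. Bach, L. Massoulié. Dual-free stochastic decentralized optimization with variance reduction. arXiv:2006.14384, 2020.
- A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- M. Li et al. Scaling distributed machine learning with the parameter server. *OSDI*, 2014.
- S. Mullender, P. Vitányi. Distributed match-making. *Algorithmica*, 1988.
- A. Renz-Wieland, R. Gemulla, Z. Kaoudi, V. Markl. NuPS: A parameter server for machine learning with non-uniform parameter access. *SIGMOD*, 2022.
- Z. Shen, A. Mokhtari, T. Zhou, P. Zhao, H. Qian. Towards more efficient stochastic decentralized learning: Faster convergence and sparse communication. *ICML*, 2018.
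- M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

## 8. Supplementary Material

We repeatedly use $1-(1-f)^n\ge(1-1/e)\min\{1,nf\}$ and $(1-1/e)^2>0.39$.

### 8.1 Proof of Lemma 1

Recursion (2) is linear, time-invariant and coordinatewise. This gives (3), where $\mathbf H_0=-\alpha\mathbf I$,

$$\mathbf H_1=\frac{2\tilde{\mathbf W}+\nu\mathbf I}{1+\nu}\mathbf H_0+\alpha\tfrac{q-1}q\mathbf I,\qquad(1+\nu)\mathbf H_{\tau+2}=(2\tilde{\mathbf W}+\nu\mathbf I)\mathbf H_{\tau+1}-\tilde{\mathbf W}\mathbf H_\tau.$$

Thus $\mathbf H_\tau$ is a polynomial in $\tilde{\mathbf W}$ of degree $\tau$, with leading coefficient $-\alpha(2/(1+\nu))^\tau$. The entry $[\tilde{\mathbf W}^i]_{v,u}$ is zero for $i<\operatorname{dist}(u,v)$ and positive for $i=\operatorname{dist}(u,v)$. This proves (a).

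Solving the recursion at the eigenvalue $1$ shows that each column of $\mathbf H_\tau$ sums to

$$c_\tau=-\alpha\Big[(1+\nu)^{-\tau}+\frac1q\sum_{i=0}^{\tau-1}(1+\nu)^{-i}\Big].$$

Suppose that column $v$ is a multiple of the unit vector $\mathbf e_v$ at lags $\tau$, $\tau+1$ and $\tau+2$. By the recursion, $(2c_{\tau+1}-c_\tau)\tilde{\mathbf W}\mathbf e_v$ is then a multiple of $\mathbf e_v$. Since $v$ has a neighbor, $2c_{\tau+1}=c_\tau$. This contradicts $|c_{\tau+1}|\ge|c_\tau|/(1+\nu)>|c_\tau|/2$, and (b) follows by symmetry.

### 8.2 Proof of Lemma 2

(a) For $k=1$ take a complete bipartite graph, and for bounded $m$ take a single edge. Otherwise, take a bipartite subgraph of Conlon's graph with at least half the edges. Repeatedly isolate any vertex of positive degree at most $k(K+2)$. This loses $O_k(m)$ edges.

Suppose that $K+1$ paths of length $i<k$ join $x$ to $y$. They cover at most $k(K+1)$ vertices, so we can greedily find a path of length $k-i$ from $y$ that otherwise avoids them. Appending it gives $K+1$ paths of length $k$ with the same ends, a contradiction.

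(b) This is the classical greedy bound. Let $D=\lfloor(m/2)^{1/(2k)}\rfloor-1$. If $D=0$, a matching suffices. Otherwise take an edge-maximal graph with degrees at most $D$ and girth at least $2k+2$. Any two vertices of degree below $D$ are within distance $2k$, so there are at most $(D+1)^{2k}\le m/2$ of them. The graph thus has at least $mD/4$ edges, and a bipartite subgraph keeps half of them.

### 8.3 Proof of Lemma 3

For $i<k-1$, sort $U_i$ by distance from $u$. The elements closer than $r_{i+1}(u)$ precede the first one kept in $U_{i+1}$, so their expected number is at most $m^{1/k}$. Also $\mathbb E|U_{k-1}|\le m^{1/k}$. Adding the at most $k$ pivots gives the size bound.

Let $i$ be the first level at which $\operatorname{dist}(v,p_i(u))<r_{i+1}(v)$ or $\operatorname{dist}(u,p_i(v))<r_{i+1}(u)$. The last nonempty level qualifies, so $i\le k-1$. Let $y(u,v)$ be $p_i(u)$ if the first inequality holds, and $p_i(v)$ otherwise. It is a hub of both nodes.

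At every earlier level both inequalities fail, so by the triangle inequality the larger of the two radii grows by at most $\operatorname{dist}(u,v)$. As $r_0=0$, both radii at level $i$ are at most $i\operatorname{dist}(u,v)$. The path through $y(u,v)$ therefore has length at most $(2i+1)\operatorname{dist}(u,v)$.

### 8.4 Proof of Theorem 1

**Correctness.** Every message arrives within $E$ iterations. If a window starts at $t_0$, its announcements leave by $t_0-2E$ and arrive by $t_0-E$. The messages of step 2 therefore arrive by $t_0$. Likewise, at iteration $t'-E$ the home has all updates up to iteration $t'-2E$, so step 4 is on time.

Consider a nonzero term of (3) with lag $t'-t<2E$. Its two accesses $(u,t)$ and $(v,t')$ lie in the window used in step 5, and $\operatorname{dist}(u,v)\le t'-t$ by Lemma 1. Exactly one hub $y=y(u,v)$ includes this term, and it can tell so from the pivots. By Lemma 3,

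$$\operatorname{dist}(u,y)+\operatorname{dist}(y,v)\le\sigma(t'-t),$$

so the update reaches $y$ before the sum has to leave.

**Traffic.** Each message has $O(k)$ numbers and travels at most $E$ hops. By Lemma 3, a window with $m$ accesses costs $O(k^2Em^{1+1/k})$ in expectation. Here $m$ is a sum of independent Bernoulli variables with mean at most $\mu=4ENf_j$. Hölder's inequality gives

$$\mathbb E\,m^{1+1/k}\le(\mathbb E\,m)^{1-1/k}(\mathbb E\,m^2)^{1/k}\le\mu(1+\mu)^{1/k}.$$

Dividing by $2EN$ gives the second term of the minimum in (4). Dense gossip costs at most $\Delta$.

For the second bound in (4), use $\min\{\Delta,a+b\}\le a+\Delta^{1/(k+1)}b^{k/(k+1)}$ with $a=k^2Ef_j$ and $b=k^2(Ef_j)^{1+1/k}N^{1/k}$, and sum over $j$.

**Set-up and read-out.** The set-up computes the $f_j$ on a shortest-path tree, sends each $\mathbf x_n^0[j]$ to its home, and performs the parts of steps 1 and 2 that are due before iteration $0$. At the end, each home knows all updates of its coordinate. It evaluates (2) and sends one value to each node. Both phases meet the stated bounds.

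### 8.5 Proof of Lemma 4

Start from $\mathcal A^\eta_{n,i}(\mathbf z)=\eta\mathbf z_{S_i}-\mathbf 1_{S_i}$. For $\eta=0$ all updates vanish, and $\mathbf z_n^t[j]=\beta_tf_j$ with $\beta_0=0$ and $(1+\nu)\beta_{t+1}=\beta_t+\alpha$. The sequence $\beta_t$ is strictly increasing. Hence the restrictions of $\mathbf z_n^0,\dots,\mathbf z_n^{T+1}$ to each $S_i$ are distinct. By continuity this remains true for some $\eta\in(0,1/2)$. Fix it, and let $\delta^\circ$ be the resulting array.

Given an array $\delta$ near $\delta^\circ$, define iterates by (2) and tables by accumulating $\delta$. We need operators that take the new table value at $\mathbf z_n^{t+1}$ whenever they are sampled. At each such point $\mathbf p\in\mathbb R^{S_i}$, the required value differs from $\mathcal A^\eta_{n,i}(\mathbf p)$ by a vector $\mathbf e$ that tends to zero as $\delta\to\delta^\circ$.

For each such point, add $\chi(\mathbf z-\mathbf p)\langle\mathbf e,\mathbf z-\mathbf p\rangle$ to the potential of $\mathcal A^\eta_{n,i}$ on $\mathbb R^{S_i}$. Here $\chi$ is a fixed smooth bump, equal to $1$ near the origin. Its support is so small that the added terms have disjoint supports that avoid $\mathbf 0$.

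For $\delta$ close enough to $\delta^\circ$, the Hessian changes by less than $\eta$ in norm. The potential thus stays convex and $1$-smooth, and the initial tables are unchanged. The constructed iterates satisfy (1). Since resolvents are single-valued, they are the iterates of DSBA.

### 8.6 Proof of Lemma 5

Vary the chosen entries within $\Omega$ and keep all other entries fixed. Suppose that two such arrays produce the same contents on $F$. By induction on the rounds, their executions can differ at a node only after that node has been reached from a chosen entry by a time-respecting walk that avoids $F$. Hence the chosen outputs agree, and by nonsingularity so do the arrays.

The contents of $F$ are therefore a continuous injective function on an open subset of $\mathbb R^p$. By invariance of domain, they consist of at least $p$ numbers.

### 8.7 Proof of Lemma 6

Different coordinates do not interact in (3). It therefore suffices to choose, for each coordinate, entries and outputs that form a triangular matrix with nonzero diagonal.

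(a) Fix $v$, and let $F$ consist of all slots at $v$, counting only incoming numbers; the proof of Lemma 5 applies unchanged. For $f_j>0$, put $n=\lceil1/f_j\rceil$ and cut time into intervals of length $4n$.

With probability at least $1-1/e$, node $v$ accesses $j$ in the last quarter of a given interval. Let $t$ be the first such time. By Lemma 1(b), at least $n$ pairs $(u,\tau)$ with $u\ne v$ and $1\le\tau\le3n$ have $[\mathbf H_\tau]_{v,u}\ne0$. With conditional probability at least $1-1/e$, one of the pairs $(u,t-\tau)$ is an access to $j$.

Choose one such entry and output in each successful interval. The matrix is triangular, since updates do not affect earlier intervals. Thus $v$ receives at least $\sum_j0.39f_j/8\ge\rho d/21$ numbers per iteration in the long run.

(b) Use the same $F$. For each $t\ge E$ and each $j$, some $u\ne v$ accesses $j$ at time $t-\operatorname{dist}(u,v)$ with probability $1-(1-f_j)^{N-1}$. Pair one such entry with $\mathbf x_v^t[j]$. By Lemma 1(a), it affects this output and no earlier output of $v$.

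(c) Let $F$ consist of all slots of a link that has at least $N/4$ nodes on each side, and let $a$ be its left end. For each $t\ge N$ and each $j$, look for an access $(u,t-\operatorname{dist}(u,a))$ on the left and an access $(v,t+\operatorname{dist}(a,v))$ on the right. Both exist with probability $\Omega(\min\{1,Nf_j\}^2)$. Ordered by $t$, these entries and outputs form a triangular matrix with nonzero diagonal, by Lemma 1(a). Apply Lemma 5 and sum over the $\Omega(N)$ such links.

### 8.8 Proof of Lemma 7

**The network.** Put $\Lambda=9kL$ and $\ell=\Lambda+4L$. Then

$$\ell\le13kL<2\Lambda,\qquad\sigma\ell\le2k\Lambda+8kL<(2k+1)\Lambda.\tag{5}$$

Replace each vertex $a$ of $\Gamma$ by a *cluster* of two balanced binary trees whose roots are linked. The first tree is complete and has $2^r\in[1/f,2/f)$ leaves, called *terminals*. The second has $\deg(a)+1$ leaves, called *ports*. All terminals are at the same distance from a given port of their cluster, and this distance is at most $2L$.

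For each edge $ab$, join unused ports of $a$ and $b$ by a path, called a *cable*. Choose its length so that the terminals of $a$ and $b$ are exactly $\ell$ apart along it. This length lies in $[\Lambda,\ell]$. To the last port of each cluster attach a path of length $(2k+1)\Lambda$, called a *stem*.

So far the number of nodes is at most

$$m(4/f+1+27k^2L)+M(4+13kL)\le0.7N.$$

Arrange the remaining nodes as a binary heap, and link the free ends of the stems to distinct leaves. The resulting network has $\Delta\le3$ and $E=O(k^2L)$.

By (5), terminals in different clusters are at distance exactly $\ell$ if the clusters are adjacent in $\Gamma$, and farther otherwise. Moreover, a walk of length at most $\sigma\ell$ traverses no stem and at most $2k$ cables.

**The demands.** Cut time into phases of $\ell$ iterations, and consider the $\sigma\ell$ rounds between iterations $t$ and $t+\ell$. Fix $j$ with $f_j\ge f$.

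A left vertex of $\Gamma$ is *active* if one of its terminals accesses $j$ at time $t$. Choose one such update entry as its *source*. A right vertex is active if one of its terminals accesses $j$ at time $t+\ell$. Choose one such output as its *sink*.

An edge is active if both of its ends are, which has probability at least $0.39$. By Lemma 1(a), the source of an active edge has a nonzero coefficient in its sink.

**Part (a).** Fix an edge $ab$ that is active for $p$ coordinates. Its $p$ sources and $p$ sinks have a nonsingular diagonal coefficient matrix. Since $\Gamma$ has girth at least $2k+2$, every route between them traverses the cable $ab$. By Lemma 5, each link of this cable carries at least $p$ numbers during the phase. The expected traffic of a phase is therefore at least $0.39\Lambda Md_f$. Dividing by $N\ell$ and using $\Lambda/\ell\ge9/13$ proves (a).

**Part (b).** Fix $j$. For a number $g$ transmitted in the phase, let $A(g)$ be the set of left vertices whose sources it depends on. Let $B(g)$ be the set of right vertices whose sinks depend on it. Call $g$ *useful* if both sets are nonempty, and let $n_j$ count the useful numbers.

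Because the implementation is cancellation-free, no number is useful for two coordinates, and every pair in $A(g)\times B(g)$ is an edge of $\Gamma$. Two vertices have at most $K$ common neighbors, so a useful $g$ with $|A(g)|>K$ has $|B(g)|=1$.

Define the *region* of a vertex as its cluster together with its stem and its cables. Every node lies in at most two regions.

Let $ab$ be an active edge. Its sink varies with its source on $\Omega$. Hence there is a dependency chain $g_0,g_1,\dots,g_{p+1}$ from the source to the sink, in which $g_1,\dots,g_p$ are transmitted along a route. Set $A(g_0)=\{a\}$ and $B(g_{p+1})=\{b\}$. Let $i\le p$ be the last index with $|A(g_i)|\le K$. Then $B(g_{i+1})=\{b\}$.

The node that computes $g_{i+1}$ from $g_i$ lies in the region of a vertex $x$ whose cluster the route visits. Charge $ab$ to $x$. The distances in $\Gamma$ from $x$ to $a$ and to $b$ sum to at most $2k$, and they differ by one because $\Gamma$ is bipartite. Hence both are at most $k$.

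Let $V_x$ be the set of ends of the edges charged to $x$. By thinness, a vertex within distance $k$ of $x$ has at most $K$ neighbors closer to $x$. Thus at most $K|V_x|$ edges are charged to $x$.

It remains to bound $\sum_x|V_x|$. A useful number accounts for at most $K$ left ends in each region containing its receiver, and for at most one right end in each region containing its sender. The other ends are accounted for by sources and sinks themselves. There are at most $2n_j$ of these, since each lies at a distinct terminal that sends or receives a useful number. Therefore

$$\sum_x|V_x|\le(2K+4)n_j\le6Kn_j.$$

At most $6K^2n_j$ edges are thus active, so $\mathbb E\,n_j\ge0.39M/(6K^2)$. Summing over $j$ and dividing by $N\ell\le13kLN$ proves (b).

### 8.9 Proof of Theorem 2

Put $f_*=140k^2L/N$. The coordinates with $f_j<f_*$ contribute $O_k(L\rho d)$ to $\Phi_k$. If they account for at least half of $\Phi_k$, apply Lemma 6(a) to a balanced binary tree.

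Otherwise, split the other coordinates into at most $L$ classes $f\le f_j<2f$, where $f=2^if_*\le1$. One class contributes at least $\Phi_k/(2L)$. For that class,

$$d_f\min\{1,f(Nf)^{1/k}\}=\Omega(\Phi_k/L).$$

Let $m=\lfloor Nf/(70k^2L)\rfloor\ge2$. Take a $(k,K)$-thin graph on $m$ vertices with $\Omega_k(m^{1+1/k})$ edges. Use $K=1$ if the girth conjecture holds for $k$, and Lemma 2(a) otherwise. If it has more than $\lfloor N/(70kL)\rfloor$ edges, delete the excess, which preserves thinness. Then

$$M/N=\Omega_k\big(\min\{1,f(Nf)^{1/k}\}/L^2\big).$$

Lemma 7 now gives load $\Omega_k(\Phi_k/L^3)$ in case (a) and $\Omega_k(\Phi_k/L^4)$ in case (b).

### 8.10 Proof of Theorem 3

Both upper bounds follow from Theorem 1.

(a) Fix a link from $(r,w)$ to $(r+1,w')$. Consider the $b^r$ nodes of level $0$ that agree with $w$ in positions $r+1,\dots,2r+1$, and the $b^r$ nodes of level $2r+1$ that agree with $w'$ in positions $1,\dots,r+1$. Any node of the first kind is at distance $2r+1$ from any node of the second kind. The shortest path between them is unique, and the fixed link is its middle step.

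For each coordinate that is accessed in the first set at time $t$ and in the second set at time $t+2r+1$, choose one entry and one output. With $\sigma=1$, all routes between the chosen entries and outputs use one slot, and different values of $t$ give different slots. By Lemmas 1 and 5, the link carries at least $0.39\sum_j\min\{1,b^{2r}f_j^2\}$ numbers per iteration in expectation.

There are $b^{2r+2}$ such links, and $N=(2r+2)b^{2r+1}$. The load is therefore $\Omega(\sum_j\min\{\Delta,Nf_j^2\}/L^2)$. Lemma 6(a) supplies the term $\sum_jf_j$.

(b) Let $k=\lceil\sigma/2\rceil=o(\log N/\log\log N)$, and take $f_j=f=\rho=1/\lceil N^{1/(2k+1)}\rceil$. Choose $m$ and cap $M$ as in Section 8.9, now using the graph of Lemma 2(b). For large $N$ this gives $M=\Omega(N/(k^2L)^{3/2})$. By Lemma 7(a), on a network with $\Delta\le3$ and $E=O(L^3)$, every implementation has load

$$\Omega\big(N^{1/(2k+1)}\rho d/(k^2L)^{3/2}\big).$$

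The factor multiplying $\rho d$ exceeds every fixed power of $\log N$, which completes the proof.
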